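\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cadv}{C^{\mathrm{adv}}}

\begin{document}

\title{Database Matching Under Noise and\\ Adversarial Column Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anonymized records can often be re-identified by aligning them with a correlated database. Bakirtas and Erkip asked how well this can be prevented by an adversary who inspects the data and deletes a $\delta$ fraction of the columns, and they stated a capacity formula for noiseless databases. In this work, the adversarial matching capacity is determined for every finite entry distribution, every discrete memoryless noise and every tolerated error probability, without seeds. It is the minimum of a single-letter collision rate and a chain rate, which is a limit of convex programs with an explicit error bound. For noiseless non-uniform databases, the capacity strictly exceeds the earlier formula wherever that formula is positive, and the ratio can be arbitrarily large. Thus the earlier converse needs correction outside the uniform case. For uniform entries under symmetric noise, the capacity is the smaller of the noiseless adversarial capacity and the capacity under noise and random deletions. For every distribution and positive budget, sufficiently weak noise leaves the capacity unchanged.
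\end{abstract}

\section{Introduction}
\label{sec:introduction}
Removing names from a database offers little protection when correlated data on the same users is available elsewhere~\cite{narayanan}. The limits of such matching attacks were studied by Cullina \emph{et al.}~\cite{cullina} for the recovery of all users. Shirani \emph{et al.}~\cite{shirani} showed that almost all of $2^{nR}$ users with $n$ attributes can be matched when $R$ is below the mutual information $I(X;Y)$ between corresponding entries. Finer results are known for Gaussian databases~\cite{dai} and planted matchings~\cite{ding}. When columns are also deleted at random with probability $\delta$, Bakirtas and Erkip~\cite{journal} obtained the capacity $(1-\delta)I(X;Y)$, given a few correctly matched rows, called seeds.

In~\cite{source}, the same authors let a privacy-preserving adversary choose the deleted columns. For noiseless entries with distribution $p_X$, their main theorem states that the capacity is
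\begin{align}
D(\delta\|1-\hat q),\qquad \hat q\triangleq\sum_x p_X(x)^2,\label{eq:old}
\end{align}
for $\delta\le 1-\hat q$, and zero otherwise. The model is revisited in~\cite{journal}, again through exact sequence matching, which requires noiseless entries. We know of no capacity result that combines noise with adversarial column deletions.

Our objective is to find this capacity for arbitrary noise and any error probability $\epsilon\in[0,1)$. We show that a user can be hidden in exactly two ways. The adversary can make other rows identical to the user's row, or it can retain entries for which the noise allows a long chain of rows to be reassigned. The result also corrects the noiseless case. The converse in~\cite{source} treats the collisions of one row with the other rows as independent events, but for non-uniform $p_X$ they are only conditionally independent given that row. The discrepancy is visible at $\delta=0$, where \eqref{eq:old} gives $-\log\hat q$ although $H(X)$ is achievable~\cite{shirani}.

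Several ingredients come from other areas. At $\epsilon=0$, our collision rate is the exponent of a Hamming ball in the lossy asymptotic equipartition property~\cite{dembo}. For uniform entries, the collision rates are those of random codes under erasure list decoding~\cite{guruswami}, and symmetry is used as in~\cite{gmrsw} to show that they are tight. A minimum of a confusability term and an information term also appears for arbitrarily varying channels~\cite{ck81}. Comparing matchings along alternating cycles is standard~\cite{cullina,dai,ding}, and our conditions on subsets of a chain resemble those for extensions in random graphs~\cite{spencer}. We also use presampling~\cite{unruh,glmwz,coretti} and the planted second moment method~\cite{mossel}. The main new steps are the chain rate and the proof that it is both achievable and tight.

Section~\ref{sec:formulation} describes the model. Section~\ref{sec:main} contains the main theorem, its consequences and the achievability proof. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} concludes.

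\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$, $E_A=(E_t)_{t\in A}$ and $Z_{\le t}=(Z_0,\dots,Z_t)$. Entropy, mutual information and Kullback-Leibler divergence are $H$, $I$ and $D$, in bits. Scalar arguments of $D$ denote Bernoulli laws, and $h$ is the binary entropy. $I(V)$ is the mutual information of a joint law $V$. The type of a sequence is its empirical distribution. An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$.

\section{Problem Formulation}
\label{sec:formulation}
We combine the adversary of~\cite{source} with the noise model of~\cite{journal}.

\begin{defn}{\textbf{(Unlabeled Database)}}
The \emph{unlabeled database} $\Da$ is an $m\times n$ matrix, $m=m_n$, whose entries are \emph{i.i.d.} with a law $p_X$ of finite support $\X$. Its \emph{growth rate} is $R=\lim_n\frac1n\log m_n$, which we assume positive.
\end{defn}

\begin{defn}{\textbf{(Adversary, Retained Set)}}
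A \emph{target} $J$ is drawn uniformly from $[m]$, independently of $\Da$. An adversary with \emph{budget} $\delta\in[0,1)$ observes $(\Da,J)$ and deletes $\lfloor n\delta\rfloor$ columns. The other columns form the \emph{retained set} $S\subseteq[n]$, of size $k=n-\lfloor n\delta\rfloor$. We write $X_i\in\X^k$ for the retained part of row $i$.
\end{defn}

\begin{defn}{\textbf{(Noisy Labeled Database)}}
Let $W$ be a channel from $\X$ to a finite set $\Y$. After $S$ is chosen, all retained entries pass independently through $W$, turning $X_i$ into $Y_i\in\Y^k$. The \emph{labeled database} $\Db$ has $Y_i$ as its row $\Theta(i)$, where $\Theta$ is an independent uniform permutation of $[m]$.
\end{defn}

Let $W_x=W(\cdot|x)$, let $P=p_X\times W$ be the joint law of an entry and its noisy copy, and let $p_Y$ be the output law. We assume that $|\X|\ge2$ and that the $W_x$ are distinct. This loses no generality. Letters with equal $W_x$ can be merged, since this changes neither the posterior law of $\Theta$ for a given $S$ nor the detector used below. If only one letter remains, the databases are independent.

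\begin{defn}{\textbf{(Matching Scheme)}}
A \emph{matching scheme} computes a map $\hat\Theta:[m]\to[m]$ from $(\Da,\Db)$, without observing $S$ or $J$. Its error probability is
\begin{align}
P_e\triangleq\Ex\Big[\max_S\ {\Pr}_S\big(\hat\Theta(J)\ne\Theta(J)\mid\Da,J\big)\Big],\label{eq:pe}
\end{align}
where $\Pr_S$ is the law under the retained set $S$.
\end{defn}

\begin{defn}{\textbf{(Adversarial Matching Capacity)}}
For $\epsilon\in[0,1)$, the \emph{adversarial matching capacity} $\Cadv_\epsilon(\delta)$ is the supremum of the growth rates at which some scheme has $\limsup_n P_e\le\epsilon$. It is zero if there is no such rate.
\end{defn}

\begin{rem}\label{rem:criterion}
The setting of~\cite{source} has $W$ equal to the identity and $\epsilon=0$. Both proofs there concern the probability $P_e^{\exists}$ that \emph{some} deletion pattern causes an error on row $J$, so the pattern depends on the target, as in \eqref{eq:pe}. We have $P_e\le P_e^{\exists}$, and Corollary~\ref{cor:noiseless} shows that the two criteria give the same capacity in that setting.
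\end{rem}

\section{Main Result and Achievability}
\label{sec:main}
The main result involves two quantities. For an integer $L\ge1$, put $\phi_x(z)=p_X(x)^L+z\,(1-p_X(x)^L)$. The \emph{collision rate} is
\begin{align}
\Phi_L(\delta)\triangleq\frac1L\sup_{0<z\le1}\Big[\delta\log z-\sum_x p_X(x)\log\phi_x(z)\Big].\label{eq:phi}
\end{align}

Next, let $E=(E_1,\dots,E_a)$ be random pairs in the support of $P$, and let $U$ be a finite random variable. The conditional divergence of $E$ from $P^a$ is
\begin{align}
\Delta(E|U)\triangleq-H(E|U)-\sum_{j=1}^a\Ex\log P(E_j).
\end{align}
It is convex and continuous in the joint law, and it satisfies
\begin{align}
\Delta(E,E'|U)&=\Delta(E|U)+\Delta(E'|E,U),\label{eq:chainrule}\\
\Delta(E|U,U')&=\Delta(E|U)+I(E;U'|U).\label{eq:conditioning}
\end{align}
The limiting types that the adversary can leave in the target row form the set $\mathcal Q_\delta$ of laws $Q$ on $\X$ with $(1-\delta)Q\le p_X$ entrywise.

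\begin{defn}{\textbf{(Chain, Chain Rate)}}\label{defn:chain}
A \emph{chain} of depth $s\ge1$ is a random vector $Z=(Z_0,\dots,Z_{2s+1})$, not necessarily Markov, whose \emph{links}
\begin{align*}
E_{2u}&=(Z_{2u},Z_{2u+1}),&&0\le u\le s,\\
E_{2u-1}&=(Z_{2u},Z_{2u-1}),&&1\le u\le s,
\end{align*}
lie in the support of $P$. It is \emph{admissible} if $E_0\sim Q\times W$ for some $Q\in\mathcal Q_\delta$. Its \emph{cost} $c(Z)$ is the least $r$ such that
\begin{align}
\Delta(E_A|Z_0)&\le r|A|,&&\forall A\subseteq\{1,3,\dots,2s-1\},\label{eq:odd}\\
\Delta(E_A|E_0)&\le r|A|,&&\forall A\subseteq\{2,4,\dots,2s\}.\label{eq:even}
\end{align}
Let $\Gamma_s(\delta)$ be the minimum cost of an admissible chain of depth $s$. The \emph{chain rate} is $\Gamma(\delta)\triangleq\sup_s\Gamma_s(\delta)$.
\end{defn}

The odd and even links represent two competing assignments of the same rows. Conditions \eqref{eq:odd} and \eqref{eq:even} express that a database with $2^{kr}$ rows is large enough to contain either one. Each $\Gamma_s$ is the value of a finite-dimensional convex program. Truncating a chain cannot raise its cost, so $\Gamma_s$ is nondecreasing in $s$.

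\begin{thm}{\textbf{(Adversarial Matching Capacity Under Noise)}}\label{thm:main}
For every $p_X$, $W$ and $\delta,\epsilon\in[0,1)$,
\begin{align}
\Cadv_\epsilon(\delta)=\min\big\{\Phi_L(\delta),\ (1-\delta)\Gamma(\delta)\big\},
\end{align}
where $L=\lfloor 1/(1-\epsilon)\rfloor$. Moreover, for every $s\ge1$,
\begin{align}
0\le\Gamma(\delta)-\Gamma_s(\delta)\le\frac{\log|\Y|}{2s}.\label{eq:approx}
\end{align}
\end{thm}

We first compare Theorem~\ref{thm:main} with \eqref{eq:old} and with random deletions. The two corollaries below are proved in Appendix~\ref{app:cor}.

\begin{cor}{\textbf{(Noiseless Databases)}}\label{cor:noiseless}
If $W$ is the identity, then $\Cadv_\epsilon(\delta)=\Phi_L(\delta)$. The capacity under the criterion $P_e^\exists\to0$ is $\Phi_1(\delta)$. For $\delta<1-\hat q$,
\begin{align}
\Phi_1(\delta)\ge D(\delta\|1-\hat q),
\end{align}
with equality if and only if $p_X$ is uniform. For each $\delta<1/2$, the ratio of the two sides is unbounded over finite distributions $p_X$.
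\end{cor}

\begin{cor}{\textbf{(Noisy Databases)}}\label{cor:noisy}
\begin{enumerate}
\item[a)] If $D(W_x\|p_Y)$ does not depend on $x$, as for uniform entries and a symmetric channel, then
\[\Cadv_\epsilon(\delta)=\min\{\Phi_L(\delta),(1-\delta)I(X;Y)\}.\]
\item[b)] Fix $p_X$, $\epsilon$ and $\delta>0$. Then $\Cadv_\epsilon(\delta)=\Phi_L(\delta)$ for all $W$ in a neighborhood of the identity.
\item[c)] For every $W$, $\Cadv_0(\delta)>0$ if and only if $\delta<1-\hat q$, and $\Cadv_0(\delta)=\Phi_1(\delta)$ for all $\delta$ near $1-\hat q$.
\item[d)] If $H(X|Y)>0$, then as $\delta\to0$,
\[\Cadv_0(\delta)=I(X;Y)-\delta\max_xD(W_x\|p_Y)+O(\delta^2).\]
\end{enumerate}
\end{cor}

For example, uniform bits flipped with probability $\alpha<1/2$ have
\begin{align*}
\Cadv_0(\delta)=\min\{1-h(\delta),\ (1-\delta)(1-h(\alpha))\}
\end{align*}
for $\delta\le1/2$. In terms of capacity, either the noise adds nothing to the adversary's deletions, or the adversary does no better than deleting at random.

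The other rows can be essential for matching the target. Take $p_X=(\frac12,\frac14,\frac14)$ and a binary output with $W(1|\cdot)=(\frac12,0,1)$. For $\delta>1/2$, the adversary can w.h.p. retain only columns where the target has the first letter. Then $Y_J$ is a uniform string, like every other noisy row, so comparing $X_J$ with the rows of $\Db$ is useless. Yet the capacity is positive for all $\delta<5/8$.

The remainder of this section proves achievability. Section~\ref{subsec:detection} recovers $S$, Section~\ref{subsec:tools} gives two structural lemmas, and Section~\ref{subsec:matching} matches the rows.

\subsection{Moment-Based Deletion Detection}\label{subsec:detection}
Noise destroys the equality of column histograms used in~\cite{source}. We use joint moments of columns, which are also invariant under row permutations; see~\cite{han} for feature alignment by second moments.

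Choose $y_0$ such that $W(y_0|x)$ is not constant in $x$, and put
\begin{align*}
f(x)=W(y_0|x)-p_Y(y_0),\quad g(y)=\mathbf 1_{[y=y_0]}-p_Y(y_0).
\end{align*}
For three-element sets $e\subseteq[n]$ and $e'\subseteq[k]$, define
\begin{align*}
F_e=\frac1{\sqrt m}\sum_{i}\prod_{j\in e}f(D^{(1)}_{i,j}),\quad
G_{e'}=\frac1{\sqrt m}\sum_{i}\prod_{j\in e'}g(D^{(2)}_{i,j}).
\end{align*}
View $S$ as an increasing map $[k]\to[n]$, and let $F^S=(F_{S(e')})_{e'}$. This is the mean of $G$ given $\Da$ when $S$ is retained. The detector outputs a set $\hat S$ that minimizes the Euclidean distance $\|G-F^{\hat S}\|$.

\begin{lem}{\textbf{(Worst-Case Deletion Detection)}}\label{lem:detection}
If $R>0$, then $\Ex[\max_S\Pr_S(\hat S\ne S\mid\Da)]\to0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:detection}.
\end{proof}

\subsection{Closed Chains and Presampling}\label{subsec:tools}
The \emph{closed cost} $\bar c(Z)$ of a chain is defined like $c(Z)$, but with $\Delta(E_A|Z_0,Z_{2s+1})$ on the left of \eqref{eq:odd}. By \eqref{eq:conditioning}, $\bar c\ge c$. The next lemma shows that the two costs lead to the same rate, which is why our achievability and converse bounds meet.

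\begin{lem}{\textbf{(Properties of the Chain Rate)}}\label{lem:chain}
The bound \eqref{eq:approx} holds, and
\begin{align}
\Gamma(\delta)=\inf\bar c(Z),\label{eq:closed}
\end{align}
where the infimum is over admissible chains of all depths. The infimum is unchanged if $Z_0$ must have full support. Also,
\begin{align}
\Gamma(\delta)&\ge\min_{Q\in\mathcal Q_\delta}\sum_xQ(x)D(W_x\|p_Y),\label{eq:lower}\\
\Gamma(\delta)&\le\min_{Q\in\mathcal Q_\delta}\big[I(Q\times W)+D(Q\|p_X)\big],\label{eq:upper}\\
\Gamma(\delta)&\ge\min_V\big[D(V\|P)+I(V)\big]>0.\label{eq:positive}
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Since $S$ depends on all of $\Da$, the retained rows are not independent. However, $S$ carries at most $n$ bits. The following version of a known decomposition~\cite{unruh,glmwz,coretti} essentially confines its effect to $O(n)$ rows.

\begin{lem}{\textbf{(Presampling)}}\label{lem:cells}
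Let $S$ be any function of $\Da$. Outside an event of probability at most $2^{-n}$, the values of $\Da$ can be partitioned into cells with the following properties. Each cell has a set $\mathcal B\ni1$ of at most $2n+1$ rows such that these rows and $S$ are constant on the cell. Given the cell, the joint mass function of any $a$ rows outside $\mathcal B$ is at most $2^a$ times the unconditional one.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cells}.
\end{proof}

\subsection{Row Matching Scheme and Achievability}\label{subsec:matching}
The scheme has two steps.
\begin{enumerate}
\item[\textbf{1)}] Compute $\hat S$ as in Section~\ref{subsec:detection}.
\item[\textbf{2)}] For each $j$, let $\hat\Theta(j)$ be a most likely value of $\Theta(j)$ given both databases under $\Pr_{\hat S}$.
\end{enumerate}
Let $e(\Da,S)$ be the least conditional error probability in estimating $\Theta(1)$ from $\Db$ when $\Da$ and $S$ are known. Put
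\begin{align}
P^*\triangleq\Ex\big[\max_Se(\Da,S)\big].
\end{align}
By the symmetry of the rows, every scheme has $P_e\ge P^*$. By Lemma~\ref{lem:detection}, the scheme above has $P_e\le P^*+o(1)$. Thus we only need to study $P^*$.

\begin{proof}[Proof of Achievability]
Let $R<\min\{\Phi_L(\delta),(1-\delta)\Gamma(\delta)\}$, and let $S=S(\Da)$ maximize $e(\Da,S)$. We construct from the two databases a list that w.h.p. contains $\Theta(1)$ and has at most $L$ elements. A uniform guess from the list then gives
\[P^*\le1-1/L+o(1)\le\epsilon+o(1).\]

\emph{Step 1: Few rows are close to the target.} By \eqref{eq:phi}, there are $z\in(0,1]$ and $\gamma>0$ with
\begin{align}
LR<(\delta+L\gamma)\log z-\sum_xp_X(x)\log\phi_x(z).\label{eq:slack}
\end{align}
Fix $L$ rows other than the first. Let $N$ count the columns of $\Da$ in which at least one of them differs from the first row. Given the first row, Markov's inequality for $z^N$ bounds the probability of $N\le(\delta+L\gamma)n$ by
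\begin{align*}
z^{-(\delta+L\gamma)n}\prod_{j=1}^n\phi_{D^{(1)}_{1,j}}(z).
\end{align*}
By \eqref{eq:slack} and the law of large numbers, this is $o(m^{-L})$ w.h.p. Hence w.h.p. every choice of $L$ rows has $N>(\delta+L\gamma)n$. On this event, whichever $S$ is retained, the set
\begin{align*}
\mathcal N\triangleq\{i\in[m]:d_H(X_i,X_1)\le\gamma n\}
\end{align*}
has at most $L$ elements, including row $1$. Here $d_H$ is the Hamming distance.

\emph{Step 2: Good permutations.} Choose $r$ with $R/(1-\delta)<r<\Gamma(\delta)$, and $T$ with $\Gamma_T(\delta)>r$. Call a law on $\X\times\Y$ \emph{$\zeta$-admissible} if it is within total variation distance $\zeta$ of some $Q\times W$ with $Q\in\mathcal Q_\delta$. By \eqref{eq:closed}, continuity and compactness, there is $\zeta>0$ such that every chain whose link $E_0$ has a $\zeta$-admissible law satisfies
\begin{align}
\begin{aligned}
\bar c(Z)&>r&&\text{if its depth is at most }T,\\
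c(Z)&>r&&\text{if its depth is }T.
\end{aligned}\label{eq:forbidden}
\end{align}

Apply Lemma~\ref{lem:cells}, and let $\mathcal B$ be the set attached to the cell of $\Da$. For a permutation $\theta$, let $Y_i^\theta$ be row $\theta(i)$ of $\Db$. Write $\hat\Delta$ for $\Delta$ evaluated at the joint type of its arguments. Call $\theta$ \emph{good} if the following conditions hold.
\begin{enumerate}
\item[G1)] All $W^k(Y_i^\theta|X_i)$ are positive, and the joint type of $(X_1,Y_1^\theta)$ is $\zeta$-admissible.
\item[G2)] For every $b\in\mathcal B\setminus\mathcal N$,
\begin{align*}
W^k(Y_1^\theta|X_1)&>W^k(Y_1^\theta|X_b),\\
W^k(Y_b^\theta|X_b)&>W^k(Y_b^\theta|X_1).
\end{align*}
\item[G3)] For every $b\in\mathcal B$ and $A\subseteq[m]\setminus\mathcal B$ with $1\le|A|\le T$,
\[\hat\Delta\big((X_i,Y_i^\theta)_{i\in A}\,\big|\,X_1,Y_b^\theta\big)\le r|A|.\]
\end{enumerate}
Our list is $\mathcal L=\{\theta(1):\theta\text{ is good}\}$.

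\emph{Step 3: $\Theta$ is good w.h.p.} The type of the first row of $\Da$ tends to $p_X$ in probability. Hence the type of $X_1$ is w.h.p. within $o(1)$ of $\mathcal Q_\delta$. The noise is drawn after $S$ is chosen, so G1 follows from the law of large numbers.

Since the $W_x$ are distinct,
\[\beta\triangleq\max_{x\ne x'}\sum_y\sqrt{W(y|x)W(y|x')}<1.\]
By the Bhattacharyya bound, G2 fails with probability at most $4n\beta^{\gamma n}$.

For G3, fix a cell, $b$ and $A$, and condition also on $Y_b$. The mass function of $(X_i,Y_i)_{i\in A}$ is then at most $2^{|A|}$ times that of independent $P^k$ pairs. Under the latter law, any given joint type with the fixed sequences $(X_1,Y_b)$ has probability at most $2^{-k\hat\Delta}$~\cite[Ch.~2]{ckbook}. There are polynomially many joint types. So G3 fails with probability at most
\begin{align*}
n^{O(1)}\sum_{a=1}^T\big(2m\,2^{-kr}\big)^a\to0.
\end{align*}

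\emph{Step 4: The list is short.} We claim that any two good permutations $\theta,\theta'$ satisfy $\theta'(1)\in\theta(\mathcal N)$. This gives $|\mathcal L|\le|\mathcal N|$, which completes the proof.

Let $i_0=1$ and $i_{u+1}=\theta^{-1}(\theta'(i_u))$, so that
\[Y^{\theta'}_{i_u}=Y^\theta_{i_{u+1}}.\]
This orbit returns to $1\in\mathcal B$. Let $s\ge0$ be the least integer with $b\triangleq i_{s+1}\in\mathcal B$. The indices $i_1,\dots,i_s$ are distinct and lie outside $\mathcal B$.

Suppose $s=0$. Then $Y_1^{\theta'}=Y_b^\theta$. If $b\notin\mathcal N$, the first inequality of G2 for $\theta'$ contradicts the second for $\theta$. Hence $\theta'(1)=\theta(b)\in\theta(\mathcal N)$, as claimed.

Suppose $s\ge1$. Consider the chain whose law is the joint type of the sequences
\begin{align*}
Z^k_{2u}=X_{i_u},\quad Z^k_{2u+1}=Y^{\theta'}_{i_u},\quad 0\le u\le\min\{s,T\}.
\end{align*}
Its even links are the pairs $(X_{i_u},Y_{i_u}^{\theta'})$, and its odd links are the pairs $(X_{i_u},Y_{i_u}^{\theta})$. By G1, it is a chain and the law of $E_0$ is $\zeta$-admissible. Condition G3 for $\theta'$, applied with row $1$ in place of $b$, gives \eqref{eq:even}. Condition G3 for $\theta$ gives \eqref{eq:odd} with additional conditioning on $Y_b^\theta$.

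If $s\le T$, then $Y_b^\theta=Z^k_{2s+1}$, and so $\bar c(Z)\le r$. If $s>T$, we drop the additional conditioning by \eqref{eq:conditioning} and obtain $c(Z)\le r$ at depth $T$. Both conclusions contradict \eqref{eq:forbidden}.
\end{proof}

\begin{rem}
Requiring $\hat\Theta$ to be a permutation does not change $\Cadv_0$. The matrix of posterior probabilities is doubly stochastic, so its entries above $1/2$ form a partial matching. Any completion of this matching has $P_e\le2P^*+o(1)$.
\end{rem}

\section{Converse}
\label{sec:converse}
We give one adversarial strategy for each term of Theorem~\ref{thm:main}. Both analyses plant a few dependent rows in the database. The next lemma, a second moment argument in the style of~\cite{mossel}, shows when such rows can be neither noticed nor located.

\begin{lem}{\textbf{(Planting)}}\label{lem:planting}
Fix $s$. For each $n$, let $\mu$ be a law on a finite set, and let $U,\xi_1,\dots,\xi_s$ be finite random variables with each $\xi_u$ in the support of $\mu$. Let $\nu_A(\cdot|U)$ be the conditional mass function of $\xi_A$. Suppose that $M\to\infty$, $\eta_n\to0$ and, w.h.p.,
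\begin{align}
\frac{\nu_A(\xi_A|U)}{\prod_{u\in A}\mu(\xi_u)}\le\eta_nM^{|A|},\quad\forall\,\varnothing\ne A\subseteq[s].\label{eq:spread}
\end{align}
Form an array $\omega$ of length $M$ by placing $\xi_1,\dots,\xi_s$ at uniformly random distinct positions $i_1,\dots,i_s$, and independent samples of $\mu$ elsewhere. Then:
\begin{enumerate}
\item[a)] The law of $(U,\omega)$ is within $o(1)$ in total variation of the law under which $\omega\sim\mu^M$ is independent of $U$.
\item[b)] Every guess of $i_1$ from $(U,\omega)$ and independent randomness is correct with probability $o(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:planting}.
\end{proof}

\begin{proof}[Proof of Converse]
Recall that $P_e\ge P^*$, and note that $L/(L+1)>\epsilon$. It therefore suffices to prove
\begin{align}
R>\Phi_L(\delta)&\ \Longrightarrow\ \liminf_nP^*\ge\frac{L}{L+1},\label{eq:conv1}\\
R>(1-\delta)\Gamma(\delta)&\ \Longrightarrow\ P^*\to1.\label{eq:conv2}
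\end{align}

\emph{Collisions.} For $z\in[0,1]$, let $U_0\sim p_X$. Given $U_0=x$, let $(U_1,\dots,U_L)$ take the value $(x,\dots,x)$ with probability $p_X(x)^L/\phi_x(z)$, and any other value $(x_1,\dots,x_L)$ with probability $z\prod_up_X(x_u)/\phi_x(z)$. The probability that $U_0,\dots,U_L$ are not all equal is
\begin{align*}
d(z)=\sum_xp_X(x)\frac{z(1-p_X(x)^L)}{\phi_x(z)}.
\end{align*}
This function is continuous and strictly increasing, with $d(0)=0$. Let $K_a(z)$ be the conditional divergence of $(U_1,\dots,U_a)$ from $p_X^a$ given $U_0$. Then
\begin{align*}
K_L(z)=d(z)\log z-\sum_xp_X(x)\log\phi_x(z),
\end{align*}
which is continuous on $[0,1]$ and vanishes at $z=1$. By exchangeability, the increments
\[K_a-K_{a-1}=-H(U_a|U_0,\dots,U_{a-1})-\Ex\log p_X(U_a)\]
are nondecreasing in $a$. Hence $K_a\le aK_L/L$.

Let $R>\Phi_L(\delta)$. If $\delta=0$, take $z=0$, for which $K_L=L\Phi_L(0)<LR$. If $\delta>0$, let $z_0$ solve $d(z_0)=\min\{\delta,d(1)\}$. Then $K_L(z_0)\le L\Phi_L(\delta)$ by \eqref{eq:phi}. We take $z$ slightly below $z_0$, so that $d(z)<\delta$ and $K_L(z)<LR$.

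Let $U$ be the first row of $\Da$, and generate rows $\xi_1,\dots,\xi_L$ from it, independently across columns, by the above conditional law. The logarithm of the ratio in \eqref{eq:spread} is w.h.p. $nK_{|A|}(z)+o(n)$. Thus \eqref{eq:spread} holds with $\mu=p_X^n$ and $M=m-1$. Also, w.h.p. all the $\xi_u$ agree with $U$ on a common set of $k$ columns.

By Lemma~\ref{lem:planting}a, the actual database also contains $L$ such rows w.h.p. The adversary retains those $k$ columns. The posterior law of $\Theta$ is then invariant under permutations of $L+1$ identical rows, one of which is row $1$. So no value of $\Theta(1)$ has posterior probability above $1/(L+1)$. This proves \eqref{eq:conv1}.

\emph{Chains.} Let $R>(1-\delta)\Gamma(\delta)$. By \eqref{eq:closed}, there is an admissible chain $Z$, of some depth $s$, such that $\bar c(Z)<R/(1-\delta)$ and the law $Q$ of $Z_0$ has full support. Looking only at the first row, the adversary chooses $S$ to make the type of $X_1$ as close to $Q$ as possible. Since $(1-\delta)Q\le p_X$, the distance is $o(1)$ w.h.p. We condition on such a first row. The pairs $(X_i,Y_i)$, $i\ge2$, are then \emph{i.i.d.} with law $P^k$. The deleted entries of those rows are independent of everything else and may be ignored.

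Set $Z_0^k=X_1$, and generate $Z_1^k,\dots,Z_{2s+1}^k$, independently across columns, from the law of $Z$ given $Z_0$. Let $E_t^k$ be the resulting links. With $\mu=P^k$ and $M=m-1$, condition \eqref{eq:spread} holds for each of the choices
\begin{align}
U&=E_0^k,&\xi_u&=E_{2u}^k,\label{eq:planteven}\\
U&=(Z_0^k,Z_{2s+1}^k),&\xi_u&=E_{2u-1}^k.\label{eq:plantodd}
\end{align}
Indeed, in either case the logarithm of the ratio in \eqref{eq:spread} is a sum of $k$ independent bounded terms. Its mean is at most $k|A|\bar c(Z)+o(k)$, whereas $\frac1k\log M\to R/(1-\delta)>\bar c(Z)$.

Define a planted model as follows. Put $i_0=1$, choose distinct $i_1,\dots,i_s\in[m]\setminus\{1\}$ uniformly, and set
\[(X_{i_u},Y_{i_u})=E_{2u}^k,\qquad 0\le u\le s.\]
Draw the other pairs and $\Theta$ as usual. By admissibility, $Y_1$ has the correct law $W^k(\cdot|X_1)$. By Lemma~\ref{lem:planting}a for \eqref{eq:planteven}, the planted model is within $o(1)$ of the true one in total variation. So it suffices to show that $\Theta(1)$ cannot be estimated in the planted model.

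To see this, shift the noisy rows along the chain:
\begin{align*}
Y'_{i_u}&=Y_{i_{u-1}},&\Theta'(i_u)&=\Theta(i_{u-1}),\quad u\in[s],\\
Y'_1&=Y_{i_s},&\Theta'(1)&=\Theta(i_s).
\end{align*}
Leave all other indices unchanged. Then $(Y',\Theta')$ produces the same $\Db$ as $(Y,\Theta)$. The permutation $\Theta'$ is uniform and independent of all the rows and of $i_1,\dots,i_s$. Furthermore,
\[(X_1,Y_1')=(Z_0^k,Z_{2s+1}^k),\qquad (X_{i_u},Y'_{i_u})=E_{2u-1}^k.\]
Hence $\omega=(X_i,Y_i')_{i\ge2}$ is exactly the array of Lemma~\ref{lem:planting} for \eqref{eq:plantodd}, and both databases are functions of $(U,\omega,\Theta')$.

Since $\Theta(1)=\Theta'(i_1)$, applying $(\Theta')^{-1}$ to a correct estimate of $\Theta(1)$ gives a correct guess of $i_1$. By Lemma~\ref{lem:planting}b, this has probability $o(1)$. This proves \eqref{eq:conv2}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
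We have determined the matching capacity under adversarial column deletions for all \emph{i.i.d.} finite-alphabet databases, all discrete memoryless noise and all error tolerances. Collisions with other rows raise the optimal error in steps, through the values $0,\frac12,\frac23,\dots$, until long reassignments drive it to one at the rate $(1-\delta)\Gamma(\delta)$. The result recovers the formula of~\cite{source} for noiseless uniform databases and corrects it for non-uniform ones, which are easier to de-anonymize than that formula suggests. Two questions remain open: whether $\Gamma$ has a single-letter expression for every channel, and whether the noisy capacity can be attained by a simpler scheme than posterior maximization.

\appendix
\subsection{Proof of Lemma~\ref{lem:detection}}\label{app:detection}
We use Yurinskii's coupling~\cite[Ch.~10, Thm.~10]{pollard} in the following form. Let $\xi_i$ be independent centered vectors in $\mathbb R^d$, and let $\lambda=d\sum_i\Ex\|\xi_i\|^3$. Then $\sum_i\xi_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3$ with probability at most $C\lambda(1+|\ln\lambda|/d)$, where $C$ is universal.

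We first show that the vectors $F^S$ are well separated. Both $f(X)$ and $g(Y)$ are centered and bounded by one, and $v\triangleq\Ex f(X)^2>0$. The vector $F$ has dimension at most $n^3$. It is a sum of $m$ independent centered vectors of norm at most $n^{3/2}m^{-1/2}$. Its covariance is $v^3\mathbf I$, because for any two distinct triples some column belongs to exactly one of them. Here $\lambda\le n^{15/2}m^{-1/2}\to0$, so w.h.p. $\|F-\tilde F\|\le3$ for some $\tilde F\sim N(0,v^3\mathbf I)$.

Let $S\ne S'$, say $S(j)\ne S'(j)$. Both maps are increasing, so $S(e)\ne S'(e)$ for each of the $\binom{k-1}2$ triples $e\ni j$. Each triple of $[n]$ occurs in at most two of the pairs $\{S(e),S'(e)\}$. A greedy choice therefore gives $N=\lceil\binom{k-1}2/3\rceil$ pairs with no triple in common. Thus $\|\tilde F^S-\tilde F^{S'}\|^2$ is at least $2v^3$ times a $\chi^2_N$ variable. We have $\Pr(\chi_N^2\le N/2)\le e^{-N/16}$, and $N$ is of order $n^2$. A union bound over at most $4^n$ pairs $(S,S')$ shows that, for some constant $\kappa>0$, w.h.p.
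\begin{align}
\min_{S\ne S'}\|F^S-F^{S'}\|\ge\sqrt{v^3N}-6\ge2\kappa n.\label{eq:separation}
\end{align}

Next we bound the noise in $G$. Imagine that all $n$ columns pass through $W$. Let $T_i$ be the vector, indexed by the triples of $[n]$, of products of $g$ over the noisy entries of row $i$. The matrix
\[\Sigma=\frac1m\sum_i\Ex\big[T_iT_i^\top\mid\Da\big]\]
is an average of \emph{i.i.d.} matrices with entries in $[-1,1]$ and mean $(\Ex g(Y)^2)^3\mathbf I\preceq\mathbf I$. Its expected squared Frobenius distance from this mean is at most $n^6/m$. Hence $\Sigma\preceq2\mathbf I$ w.h.p.

Fix any $\Da$ with this property and \eqref{eq:separation}, and fix any $S$. Then $G-F^S$ is a sum of independent centered vectors of norm at most $2n^{3/2}m^{-1/2}$. Its covariance is dominated by a principal submatrix of $\Sigma$, and hence by $2\mathbf I$. If $\hat S=S'\ne S$, the component of $G-F^S$ in the direction of $F^{S'}-F^S$ is at least $\kappa n$. Bernstein's inequality and a union bound over $S'$ give
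\begin{align*}
{\Pr}_S(\hat S\ne S\mid\Da)\le2^n\exp\Big(-\frac{\kappa^2n^2}{4+o(1)}\Big)\to0,
\end{align*}
uniformly in $S$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
We omit the argument $\delta$. The idea is that every chain contains a link that can be repeated indefinitely at almost no additional cost.

\emph{Step 1: Finding the link.} For an admissible chain of depth $s$ and $t\in[2s]$, define
\begin{align*}
\rho_t&\triangleq\Delta(E_t)+I(Z_{t+1};Z_{\le t})\\
&=-\Ex\log P(E_t)-H(Z_t|Z_{t+1})-H(Z_{t+1}|Z_{\le t}).
\end{align*}
The chain rule for entropy gives
\begin{align*}
\sum_{t=1}^{2s}H(Z_t|Z_{t+1})&\ge H(Z_1,\dots,Z_{2s}|Z_0,Z_{2s+1}),\\
\sum_{t=1}^{2s}H(Z_{t+1}|Z_{\le t})&=H(Z_2,\dots,Z_{2s+1}|E_0).
\end{align*}
Therefore
\begin{align*}
\sum_{t=1}^{2s}\rho_t\le{}&\Delta(E_1,E_3,\dots,E_{2s-1}|Z_0,Z_{2s+1})\\
&+\Delta(E_2,E_4,\dots,E_{2s}|E_0).
\end{align*}
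The right side is at most $2s\bar c(Z)$. By \eqref{eq:conditioning}, it is also at most $2s\,c(Z)+\log|\Y|$. Thus some $\tau\in[2s]$ satisfies
\begin{align}
\rho_\tau\le r(Z)\triangleq\min\Big\{\bar c(Z),\ c(Z)+\frac{\log|\Y|}{2s}\Big\}.\label{eq:link}
\end{align}
Note that $c(Z)\le r(Z)$. If $V$ is the law of $E_\tau$, then
\begin{align}
D(V\|P)+I(V)\le\rho_\tau.\label{eq:V}
\end{align}

\emph{Step 2: Repeating the link.} Keep $Z_{\le\tau+1}$ and discard the rest. For $t\ge\tau+1$, draw $Z_{t+1}$ from the conditional law of $V$ given the coordinate $Z_t$, independently of the earlier variables. Every new link has law $V$. For $t>\tau$,
\begin{align}
\Delta(E_t|Z_{\le t-1})=D(V\|P)+I(Z_t;Z_{\le t-1})\le\rho_\tau.\label{eq:increment}
\end{align}
For $t=\tau+1$, this is the definition of $\rho_\tau$. For larger $t$, it follows from the Markov property and \eqref{eq:V}.

Let $A$ be a set of positive indices of equal parity, and expand the left side of \eqref{eq:odd} or \eqref{eq:even} by \eqref{eq:chainrule} in increasing order. The indices up to $\tau$ contribute at most $c(Z)|A\cap[\tau]|$ in total. The term of an index $t>\tau$ is conditioned on a function of $Z_{\le t-1}$, so it is at most $\rho_\tau$ by \eqref{eq:conditioning} and \eqref{eq:increment}. Hence the extended chain has cost at most $r(Z)$ at every depth, and
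\begin{align*}
\Gamma\le r(Z).
\end{align*}
This proves \eqref{eq:approx} and $\Gamma\le\inf\bar c$.

\emph{Step 3: Closing the chain.} Fix $\eta>0$, and take an optimal chain of sufficiently large depth. Mix its law with a small multiple of the law of the Markov chain all of whose links have law $P$. This gives an admissible chain with $r\triangleq r(Z)\le\Gamma+\eta$ in which every link has the same support as $P$. In particular, $Z_0$ has full support. Extend this chain as in Step~2 to a depth $s'$, and write $Z_*=Z_{2s'+1}$. We show that the extension has closed cost at most $r+\eta$ when $s'$ is large. Only sets $A$ of odd indices need to be checked.

If $|A|\ge K\triangleq\eta^{-1}\log|\Y|$, then Step~2 and \eqref{eq:conditioning} give
\[\Delta(E_A|Z_0,Z_*)\le r|A|+\log|\Y|\le(r+\eta)|A|.\]

For smaller sets, view the support of $P$ as a bipartite graph, and let $U$ be the connected component containing $Z_0$. Then $U$ is a function of each single $Z_t$. After time $\tau$, the chain is the random walk on this graph with edge weights $V$. Its two-step kernel is irreducible and aperiodic on each side of each component. So there is an integer $\ell$, independent of $s'$, such that $I(Z_t;Z_{t+\ell}|U)\le\eta$ for all $t>\tau$.

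Let $1\le|A|<K$. If $s'$ is large enough in terms of $\tau$, $\ell$ and $K$, then $A$ misses some interval $[t,t+\ell]\subseteq[\tau+1,2s']$. Let $A_1$ and $A_2$ be the parts of $A$ below and above this interval. By the definition of $\Delta$,
\begin{align*}
\Delta(E_A|Z_0,Z_*)={}&\Delta(E_{A_1}|Z_0)+\Delta(E_{A_2}|Z_*)\\
&+I(Z_0,E_{A_1};E_{A_2},Z_*)-I(Z_0;Z_*).
\end{align*}
The first term is at most $r|A_1|$. Expanding the second in decreasing order bounds it by
\begin{align*}
\sum_{u\in A_2}\Delta(E_u|Z_{u+2},\dots,Z_*)&=|A_2|\big[D(V\|P)+I(V)\big]\\
&\le r|A_2|.
\end{align*}
By data processing, the third term is at most $I(Z_t;Z_{t+\ell})\le H(U)+\eta$. Finally, $I(Z_0;Z_*)\ge H(U)$. The total is at most $r|A|+\eta$, as required. Thus $\inf\bar c\le\Gamma+2\eta$, and \eqref{eq:closed} follows.

\emph{Step 4: Single-letter bounds.} For an admissible chain with $Z_0\sim Q$, discarding $Z_2$ and applying data processing gives
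\[c(Z)\ge\Delta(E_1|Z_0)\ge\sum_xQ(x)D(W_x\|p_Y).\]
This is \eqref{eq:lower}. For \eqref{eq:upper}, take the Markov chain all of whose links have law $Q\times W$. It satisfies
\[\Delta(E_t|Z_{\le t-1})=D(Q\|p_X)+I(Q\times W)\]
for all $t\ge1$, which bounds its cost as in Step~2.

The first inequality in \eqref{eq:positive} follows from \eqref{eq:link} and \eqref{eq:V} for optimal chains as $s\to\infty$. The minimum is attained, and it could vanish only if $V=P$ and $I(P)=0$. This is impossible because the $W_x$ are distinct.\qed

\subsection{Proof of Lemma~\ref{lem:cells}}\label{app:cells}
Condition throughout on the first row. For $B\subseteq[m]\setminus\{1\}$, let $\mathbf D_B$ denote the rows of $\Da$ in $B$. For each value of $S$, start with the event $\Omega$ that this value is chosen, and repeat the following step while $\Pr(\Omega)\ge4^{-n}$.

Choose an inclusion-maximal $B$ for which some value $w_B$ satisfies
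\begin{align}
\Pr(\mathbf D_B=w_B\mid\Omega)\ge2^{|B|}\Pr(\mathbf D_B=w_B).\label{eq:dense}
\end{align}
Such a set exists because the empty set qualifies. Declare $\Omega\cap\{\mathbf D_B=w_B\}$ to be a cell with $\mathcal B=B\cup\{1\}$, and remove it from $\Omega$.

The left side of \eqref{eq:dense} is at most $4^n\Pr(\mathbf D_B=w_B)$, so $|B|\le2n$. For nonempty $A$ disjoint from $\mathcal B$, maximality implies that \eqref{eq:dense} fails for $A\cup B$ and every $(w_A,w_B)$. Dividing that reversed inequality by \eqref{eq:dense} gives
\begin{align*}
\Pr(\mathbf D_A=w_A\mid\Omega,\mathbf D_B=w_B)\le2^{|A|}\Pr(\mathbf D_A=w_A).
\end{align*}
Each cell is nonempty, so the process terminates. There are at most $2^n$ values of $S$, and each leaves uncovered probability less than $4^{-n}$.\qed

\subsection{Proof of Lemma~\ref{lem:planting}}\label{app:planting}
Let $\Ex_0$ denote expectation when $\omega\sim\mu^M$ is independent of $U$. Let $\mathcal G$ be the set of values of $(U,\xi)$ satisfying \eqref{eq:spread}. For each of the $N=M(M-1)\cdots(M-s+1)$ tuples $\mathbf i$ of distinct positions, put
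\begin{align*}
\Lambda_{\mathbf i}=\frac{\nu_{[s]}(\omega_{\mathbf i}|U)}{\prod_u\mu(\omega_{i_u})}\,\mathbf 1_{[(U,\omega_{\mathbf i})\in\mathcal G]},\qquad\Lambda=\frac1N\sum_{\mathbf i}\Lambda_{\mathbf i}.
\end{align*}
Then $\Lambda$ is the density of the part of the planted law on which \eqref{eq:spread} holds. In particular, $\Ex_0\Lambda=1-o(1)$.

If $\mathbf i$ and $\mathbf i'$ are disjoint, conditional independence given $U$ yields $\Ex_0\Lambda_{\mathbf i}\Lambda_{\mathbf i'}\le1$. Suppose they share $a\ge1$ positions. Averaging $\Lambda_{\mathbf i'}$ over its unshared entries gives either zero or at most a ratio that satisfies \eqref{eq:spread} with $|A|=a$. Hence
\[\Ex_0\Lambda_{\mathbf i}\Lambda_{\mathbf i'}\le\eta_nM^a.\]
The fraction of pairs $(\mathbf i,\mathbf i')$ that share $a$ positions is $O(M^{-a})$. So the overlapping pairs contribute $O(\eta_n)$ to $\Ex_0\Lambda^2$. It follows that $\Ex_0(\Lambda-1)^2\to0$, which proves part~a.

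For part~b, let $\Lambda^{(j)}=N^{-1}\sum_{\mathbf i:\,i_1=j}\Lambda_{\mathbf i}$. Any guess is correct with probability at most
\begin{align*}
o(1)+\Ex_0\max_j\Lambda^{(j)}\le o(1)+\Big(\sum_j\Ex_0(\Lambda^{(j)})^2\Big)^{1/2}.
\end{align*}
The last sum involves only overlapping pairs, so it is $O(\eta_n)$.\qed

\subsection{Proof of Corollaries~\ref{cor:noiseless} and~\ref{cor:noisy}}\label{app:cor}
For $Q\in\mathcal Q_\delta$, let $a_x=(1-\delta)Q(x)/p_X(x)\in[0,1]$. Then
\begin{align}
\phi_x(z)\ge\max\{p_X(x)^L,z\}\ge p_X(x)^{La_x}z^{1-a_x}.\label{eq:phibound}
\end{align}
Substituting this in \eqref{eq:phi} gives
\begin{align}
\Phi_L(\delta)\le(1-\delta)\min_{Q\in\mathcal Q_\delta}\sum_xQ(x)\log\frac1{p_X(x)}.\label{eq:compare}
\end{align}
The inequality is strict for $\delta>0$. Indeed, the supremum in \eqref{eq:phi} is then attained. If it is attained at $z<1$, the first inequality in \eqref{eq:phibound} is strict. If it is attained at $z=1$, then $\Phi_L(\delta)=0$.

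\emph{Corollary~\ref{cor:noiseless}.} For the identity channel, $D(W_x\|p_Y)=-\log p_X(x)$. So \eqref{eq:lower} and \eqref{eq:compare} give $\Cadv_\epsilon=\Phi_L$.

The converse for $P_e^\exists$ follows from $P_e^\exists\ge P_e$. For achievability, let $R<\Phi_1(\delta)$ and use the scheme of~\cite{source}. By~\cite[Lemma~1]{source}, the column histograms are w.h.p. distinct when $m/n^{4/(|\X|-1)}\to\infty$, in which case they identify every $S$. By Step~1 of Section~\ref{subsec:matching}, w.h.p. no other row is within Hamming distance $n\delta$ of the target. On these two events, exact matching recovers the target for all $S$ simultaneously.

Let $L=1$ and $0<\delta<1-\hat q$, and take
\[z=\frac{\delta\hat q}{(1-\delta)(1-\hat q)}\in(0,1).\]
Jensen's inequality gives
\begin{align*}
\Phi_1(\delta)\ge\delta\log z-\log\big(\hat q+z(1-\hat q)\big)=D(\delta\|1-\hat q),
\end{align*}
and it is strict unless $p_X$ is uniform. For uniform $p_X$, the middle expression is the objective in \eqref{eq:phi}, and this $z$ maximizes it. At $\delta=0$, the comparison is $\Phi_1(0)=H(X)\ge-\log\hat q$, with the same equality case.

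Finally, let $p_X$ have one letter of probability $1/2$ and $N$ letters of probability $1/(2N)$. For $\delta<1/2$, we have $D(\delta\|1-\hat q)\le-\log\hat q\le2$. On the other hand, $z=1/(2N)$ gives
\[\Phi_1(\delta)\ge\tfrac12\log N-\delta\log(2N),\]
which tends to infinity with $N$.

\emph{Corollary~\ref{cor:noisy}.} In part~a, the bound \eqref{eq:lower} equals $I(X;Y)$, and so does the expression in \eqref{eq:upper} at $Q=p_X$. Part~b follows from the strictness of \eqref{eq:compare} and the continuity of the right side of \eqref{eq:lower} at the identity channel.

For part~c, Corollary~\ref{cor:noiseless} gives $\Phi_1(\delta)>0$ for $\delta<1-\hat q$. When $L=1$, the arithmetic-geometric mean inequality gives $\phi_x(z)\ge z^{1-p_X(x)}$, so $\Phi_1(\delta)=0$ for $\delta\ge1-\hat q$. The function $\Phi_1$ is finite and convex, hence continuous at $1-\hat q$. The claim now follows because the bound \eqref{eq:positive} does not depend on $\delta$.

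For part~d, \eqref{eq:phi} gives $\Phi_1(\delta)\to H(X)>I(X;Y)$ as $\delta\to0$. Since $\Gamma\le I(X;Y)$ by \eqref{eq:upper}, the capacity is $(1-\delta)\Gamma(\delta)$ for small $\delta$. Let $x^*$ maximize $D(W_x\|p_Y)$. For $\delta\le p_X(x^*)$, the minimum in \eqref{eq:lower} is attained at
\[Q(x)=\frac{p_X(x)-\delta\mathbf 1_{[x=x^*]}}{1-\delta},\]
and $1-\delta$ times its value is $I(X;Y)-\delta D(W_{x^*}\|p_Y)$. Since $I(Q\times W)\le\sum_xQ(x)D(W_x\|p_Y)$, the bound \eqref{eq:upper} exceeds \eqref{eq:lower} by at most $D(Q\|p_X)=O(\delta^2)$.\qed

\end{document}
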